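# The Critical Exponent of M-FOCUSS on Large Random Dictionaries Is 2/3

Claude

*Autonomous unpublished manuscript*

***Abstract*—With orthogonal sources, multiple response sparse Bayesian learning (M-SBL) recovers $D$ sources from $N=D+1$ measurements. The MAP algorithms M-FOCUSS and M-Jeffreys have no such guarantee and often fail on small examples. We ask whether these failures persist as the problem grows, and find that the answer changes at the diversity exponent $p=2/3$. We study the unsmoothed, noiseless iteration, started from the minimum norm solution, on an $N\times M$ Gaussian or spherical dictionary with $M/N\to\mu>2$ and $D$ proportional to $N$. If $p<2/3$ and the source matrix has full row rank and bounded condition number, the iteration converges to the generating weights with probability tending to one for any $D\le N-1$. The sources may be correlated and may have unequal powers. If $2/3<p\le1$ and $D/N$ is close to one, it fails with probability tending to one, even for orthonormal sources. When $p<1$ and $D/N$ stays away from one, this failure is cured by appending enough irrelevant random columns to the dictionary. The proofs follow every row of every iterate on a single dictionary, without resampling.**

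***Index Terms*—FOCUSS, iteratively reweighted least squares, Jeffreys prior, multiple response models, phase transitions, simultaneous sparse approximation.**

## I. Introduction

Consider $L$ response vectors built from the same few columns of a dictionary $\Phi\in\mathbb R^{N\times M}$, so that

$$T=\Phi W_0 \tag{1}$$

where $W_0\in\mathbb R^{M\times L}$ has $D$ nonzero rows, called the active sources. Wipf and Rao [19, Theorem 1] showed that if these rows are orthogonal and $D<\operatorname{spark}(\Phi)-1$, then the only stable fixed point of M-SBL returns $W_0$. For a generic dictionary this permits $D=N-1$.

They observed that the competing MAP algorithms lack this property, and tested the point with $N=5$, $M=50$ and $D=L=4$ [19, Table I]. M-SBL never failed. M-Jeffreys, M-FOCUSS with $p=0.8$, and multiple response basis pursuit (M-BP) failed at rates $0.471$, $0.371$ and $0.356$.

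These three methods are the cases $p=0$, $0.8$ and $1$ of one family, and the experiment suggests that they behave alike. We ask what happens when it is scaled up. With $M=10N$, $D=L=N-1$, orthonormal sources and the usual initialization, we will see that the three failure rates tend to $0$, $1$ and $1$.

### A. Problem Statement

Write $w_i$ for the $i$th row of $W$, and $\|\cdot\|$ for the Euclidean or spectral norm. For $\gamma\in\mathbb R_+^M$ let $\Gamma=\operatorname{diag}(\gamma)$ and $W(\gamma)\triangleq\Gamma^{1/2}(\Phi\Gamma^{1/2})^\dagger T$. This minimizes $\sum_i\|w_i\|^2/\gamma_i$ subject to $\Phi W=T$, with $w_i=0$ wherever $\gamma_i=0$. For $p\in[0,1]$, noiseless M-FOCUSS [1] is the iteration

$$\gamma^{(0)}=\mathbf 1,\qquad W^{(t)}=W(\gamma^{(t)}),\qquad \gamma_i^{(t+1)}=\|w_i^{(t)}\|^{2-p}. \tag{2}$$

The case $p=0$ is M-Jeffreys.

Let $S$ index the active sources, and let $U\in\mathbb R^{D\times L}$ collect them. Write $u_i$ for the $i$th row of $W_0$ and $\pi_i=\|u_i\|^2$ for its power, so that $\pi_i=0$ for $i\notin S$. We let $N\to\infty$ under three standing assumptions.

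- **(A1)** The columns of $\Phi$ are independent, and are either standard Gaussian or uniform on the unit sphere. The matrix $W_0$ is deterministic.
- **(A2)** $M/N\to\mu\in(2,\infty)$, $D/N\to\rho\in(0,1]$, and $D\le N-1$.
- **(A3)** For a fixed $\Lambda\ge1$, we have $\|U\|\le\Lambda$ and $\|u_i\|\ge1/\Lambda$ for all $i\in S$.

The overall scale of $U$ is immaterial in (2). Hence (A3) covers orthogonal sources with any bounded ratio of powers. It also covers typical Gaussian sources with $L/D$ bounded below, even when $L<D$. An event holds *with high probability* (w.h.p.) if its probability tends to one. The problem is to decide for which $p$ we have $W^{(t)}\to W_0$ w.h.p.

### B. Summary

Section II reviews existing guarantees, and Section III states the results. Section IV shows that one step of (2) is described, in every row, by two scalars. Section V analyzes the resulting recursion and proves the theorems for Gaussian columns. Section VI concludes, and the Appendix treats spherical columns.

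## II. Existing Guarantees

First, there are convergence results for reweighted least squares. FOCUSS and M-FOCUSS are descent methods, and their fixed points and local rates are well studied [1], [7], [20]. This theory does not identify the limit reached from the minimum norm solution. For smoothed variants, global recovery holds at $p=1$ under null space conditions [2], [11], while the superlinear recovery theorem of [2] for $p<1$ is local. Our Lemma 1 is a local result of this familiar kind.

Second, there are guarantees for the cost functions themselves. In the worst case over sources, extra responses do not help mixed norm minimization [3], [12]. For large blocks, Donoho, Johnstone and Montanari [5] showed that the transition of the convex penalty stays away from the ideal limit $D/N=1$, whereas message passing with James–Stein shrinkage approaches it. Dey and Donoho [4] develop the latter idea for multiple responses. These results concern different algorithms and limiting ratios below one.

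Third, recovery at $D=N-1$ is available from MUSIC and rank aware greedy methods when $U$ has full row rank [3], [6]. Kim, Lee and Ye [10] singled out M-SBL as the only compressive sensing algorithm they knew to match MUSIC in this respect. With many diverse responses even thresholding can identify the support [8]. Our question is therefore not whether recovery is possible, but whether the standard MAP iterations achieve it without a threshold, a smoothing schedule, or knowledge of $D$.

The closest work in method is that of Kaushik, Romberg and Muthukumar [9]. They derive an exact asymptotic recursion for reweighted least squares, including grouped versions, over a fixed number of steps with a fresh dictionary at each step. They leave the reuse of data open. Our recursion has a similar form. In the many-response setting (A3), we establish it on one dictionary, uniformly over rows, and for long enough to prove exact convergence. The leave-one-out calculation behind it is standard in random matrix theory and multiuser detection [14], [16].

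## III. Recovery Thresholds

*Theorem 1:* Assume (A1)–(A3) and $0\le p<2/3$. Suppose that either

1. $UU^T\succeq\Lambda^{-2}I$, or
2. $N-D\ge N^{\epsilon_0}$ for some fixed $\epsilon_0>0$.

Then w.h.p. $W^{(t)}\to W_0$. Moreover, for every $\delta\in(0,1)$, we have $\|W^{(t)}-W_0\|\le\delta$ after $O(\log\log(N/\delta))$ iterations.

*Proof:* See Sections V-C and V-D. ■

The first case includes orthogonal sources at $D=N-1$. It is a counterpart of the M-SBL theorem for typical dictionaries and the standard initialization. The second case allows rank deficient sources. The next result shows that the exponent cannot be raised.

*Theorem 2:* Assume (A1)–(A3), $2/3<p\le1$, and $\pi_i=1$ for all $i\in S$. There is a $\rho_0=\rho_0(p,\mu)<1$ with the following property. If $\rho>\rho_0$, then for some constant $c>0$, w.h.p.

$$\liminf_{t\to\infty}\|W^{(t)}-W_0\|_F\ge c\|W_0\|_F .$$

Furthermore, w.h.p. $W_0$ does not minimize $\sum_i\|w_i\|^p$ subject to $\Phi W=T$.

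*Proof:* See Section V-E. ■

Below $\rho=1$, redundancy can compensate for a large exponent. Throughout, let

$$a\triangleq\frac{2-2p}{2-p},$$

so that $p\le2/3$ is equivalent to $a\ge1/2$.

*Theorem 3:* Assume (A1)–(A3), $0\le p<1$ and $\rho<1$. The conclusion of Theorem 1 holds if $p\le2/3$, and it also holds if

$$\mu>2\left(\frac{\rho}{1-\rho}\right)^{1+1/a}. \tag{3}$$

*Proof:* See Section V-C. ■

Take orthonormal sources, $p\in(2/3,1)$ and $\rho\in(\rho_0,1)$. By Theorem 2, M-FOCUSS fails. Now keep $T$ unchanged and append independent random columns to $\Phi$ until (3) holds. By Theorem 3, M-FOCUSS succeeds.

The value $2/3$ has a short explanation. Suppose the active $\gamma_i$ are of order one and the inactive ones equal a small $\eta$. If $\rho<1$, the next inactive rows have norm of order $\eta$. If $\rho=1$, the active columns are nearly dependent, and these norms are of order $\eta^{3/4}$. Reweighting then sends $\eta$ to roughly $\eta^{3(2-p)/4}$, and this exponent exceeds one exactly when $p<2/3$. Turning this into a proof requires showing that the iteration reaches small $\eta$ without losing a source, and following it after concentration breaks down near $\eta=N^{-2}$.

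## IV. Reduction to a Scalar Recursion

Until the Appendix, $\Phi$ is Gaussian. Let $A$ and $B$ contain its active and inactive columns, and put $k=N-D$ and $m=M-D$. Note that $m/N\to\mu-\rho>1$.

Two constants, a large $b\ge4\Lambda^2$ and a small $\epsilon\in(0,1/10)$, will be fixed in Section V. Unless stated otherwise, the positive constants $c,C$ may depend on $p,\mu,\rho,\Lambda,b,\epsilon$. We write $x\asymp y$ for $cy\le x\le Cy$, and always take $N$ large.

### A. Deterministic Estimates

Let $\varphi(s)=(2/p)s^{p/2}$, or $\varphi(s)=\log s$ if $p=0$, and let $J(W)=\sum_i\varphi(\|w_i\|^2)$. Since $1/\gamma_i^{(t)}=\varphi'(\|w_i^{(t-1)}\|^2)$, each step minimizes a tangent upper bound on $J$. Hence $J$ does not increase [1]. If the entries of $\gamma^{(t)}$ and $\gamma^{(t+1)}$ lie in a fixed compact subset of $(0,\infty)$, strong concavity of $\varphi$ gives

$$J(W^{(t-1)})-J(W^{(t)})\ge c\|\gamma^{(t+1)}-\gamma^{(t)}\|^2, \tag{4}$$

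with $c$ depending on that set.

Let $X=A^\dagger B$ and $Y=A_\perp^TB$, where the columns of $A_\perp$ form an orthonormal basis of $\operatorname{range}(A)^\perp$. Split $W$ into its active block $W_S$ and inactive block $Z$, and split $\Gamma$ correspondingly into $\Gamma_1$ and $\Gamma_0$. The constraint $\Phi W=T$ says that $W_S=U-XZ$ and $YZ=0$.

Let $\Pi$ be the orthogonal projector onto $\ker(Y\Gamma_0^{1/2})$, and set

$$\Omega=\Gamma_0^{1/2}\Pi\Gamma_0^{1/2},\qquad E=X\Omega X^T .$$

Substituting $Z=\Gamma_0^{1/2}\Pi V$ turns the definition of $W(\gamma)$ into a ridge regression for $V$. Its solution gives

$$Z=\Omega X^T(\Gamma_1+E)^{-1}U,\qquad U-W_S=E(\Gamma_1+E)^{-1}U. \tag{5}$$

Call $\gamma$ *admissible at level $\eta$* if its active entries lie in $[1/b,b]$ and its inactive entries lie in $[0,\eta]$. For such $\gamma$ we have $\Omega\preceq\eta I$ and $(\Gamma_1+E)^{-1}E(\Gamma_1+E)^{-1}\preceq bI$. Therefore

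$$\|W_S\|\le b^2\Lambda,\qquad \|Z\|\le\Lambda\min\{b\eta\|X\|,\sqrt{b\eta}\}. \tag{6}$$

*Lemma 1:* Let $p<1$ and $\chi=\max\{1,\|X\|\}$. Suppose $\gamma^{(t)}$ is admissible at a level $\eta$ satisfying

$$2b\Lambda^2\chi^2\eta\le1,\qquad (b\Lambda\chi)^{2-p}\eta^{1-p}\le\tfrac12 .$$

Then $\|W^{(t+j)}-W_0\|\le2^{-(2-p)^{j-1}}$ for all $j\ge1$.

*Proof:* By (6), $\|U-W_S\|=\|XZ\|\le1/(2\Lambda)$, so the active row norms lie in $[1/(2\Lambda),2\Lambda]$. Thus $\gamma^{(t+1)}$ is admissible at level $y\eta$, where $y=(b\Lambda\chi)^{2-p}\eta^{1-p}$. Both hypotheses persist, with $y$ replaced by $y^{2-p}$. At any later level $\eta'$, the error is at most $2b\Lambda\chi^2\eta'\le\eta'/\eta$. ■

### B. Spectral Estimates

We use two published estimates.

- The $l$th smallest singular value of an $N\times N$ standard Gaussian matrix lies in $[cl/\sqrt N,Cl/\sqrt N]$ with probability at least $1-Ce^{-cl}$ [15], [18, Corollary 1.11].
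- For $s>0$, $\mathrm P\{\sigma_{\min}(A)\le s(k+1)/\sqrt N\}\le(Cs)^{k+1}+e^{-cN}$ [13].

The other probabilistic tools are standard and can be found in [17]. They are the extreme singular value bounds for rectangular Gaussian matrices, Gaussian concentration, the Hanson–Wright inequality, and the uniform law of large numbers for VC classes.

Let $\xi_1\le\dots\le\xi_N$ be the eigenvalues of $AA^T/N$. The first $k$ vanish. Completing $A$ to a square Gaussian matrix and using interlacing, we find that w.h.p.

$$\begin{gathered}\xi_l\le Cl^2/N^2\quad(l\ge\log N),\qquad \xi_l\ge c(l-k)^2/N^2\quad(l\ge k+\log N),\\ \xi_{k+1}\ge(N\log N)^{-2},\qquad \xi_{k+1}\ge ck^2/N^2\quad\text{if }k\ge\log N.\end{gathered}\tag{7}$$

Also w.h.p. $\|\Phi\|\le C\sqrt N$ and $BB^T\succeq cNI$, the latter even after any one column is deleted. Let $\mathcal E$ be the event that all these bounds hold. On $\mathcal E$,

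$$\|X\|\le CN\log N,\qquad\text{and}\qquad\|X\|\le CN/k\quad\text{if }k\ge\log N. \tag{8}$$

Deleting a column of $A$ or $B$ preserves (8).

For $0<\eta\le b$, define the effective dimension

$$n\triangleq\max\{k,N\sqrt\eta\}.$$

If $n\ge N^\epsilon$, then on $\mathcal E$

$$\sum_l\frac{\eta}{\xi_l+\eta}\asymp n,\qquad \sum_l\frac{\xi_l}{(\xi_l+\eta)^2}\asymp\frac{N^2}{n}. \tag{9}$$

To verify the first estimate, note that the terms with $l\le\min\{n,N\}$ are bounded below, while (7) bounds the sum by $k+\log N+CN\sqrt\eta$.

In the second sum every term is at most $\min\{1/\eta,1/\xi_{k+1}\}\le CN^2/n^2$, and the terms with $l\ge3n$ are of order $N^2/l^2$. This gives the upper bound, and also the lower bound when $n\le N/5$. When $n>N/5$, the largest $D/2$ eigenvalues are of order one and supply the lower bound.

### C. A Single Iteration

Call $\gamma$ a *profile* if its inactive entries have a common value $\eta>0$, its active entries lie in $[1/b,b]$ and are at least $\eta$, and $n\ge N^\epsilon$. For a profile, define

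$$\Sigma=\Phi\Gamma\Phi^T,\qquad \theta=\frac1{\operatorname{tr}\Sigma^{-1}},\qquad \tau=\theta\|\Sigma^{-1}T\|_F,\qquad h_i=\frac{\gamma_i}{\gamma_i+\theta}.$$

Let $h_0=\eta/(\eta+\theta)$ be the common inactive value of $h_i$, and put $\zeta=N^{-\epsilon/3}$. The next lemma says that row $i$ behaves like the true source plus interference of norm $\tau$, shrunk by the factor $h_i$.

*Lemma 2:* Fix a deterministic profile $\gamma$. On $\mathcal E$, outside an event of probability at most $e^{-c\log^2N}$,

$$\theta\asymp\eta N/n,\qquad \tau\asymp\theta\sqrt{N/n},\qquad h_0\asymp n/N, \tag{10}$$

$$(1+O(\zeta))\,mh_0=k+\sum_{i\in S}(1-h_i), \tag{11}$$

$$\tau^2\sum_{i=1}^Mh_i(1-h_i)=\sum_{i\in S}(1-h_i)^2\pi_i+O(\zeta N). \tag{12}$$

Moreover, simultaneously for all $i$ and all $\gamma'$ with $\|\log\gamma'-\log\gamma\|_\infty\le\delta\le c$,

$$\|w_i(\gamma')\|^2=h_i^2(\pi_i+\tau^2)\,(1+O(\delta+\zeta)). \tag{13}$$

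*Proof:* *Step 1: Orders of magnitude.* On $\mathcal E$, the matrix $\Sigma$ lies between two constant multiples of $AA^T+\eta NI$. The first sum in (9) therefore gives the estimates for $\theta$ and $h_0$. In particular $\theta\asymp\min\{\eta N/k,\sqrt\eta\}$, so (6) and (8) give $\|Z\|\le C\theta$. Since $Z=\eta B^T\Sigma^{-1}T$,

$$\|\Sigma^{-1}T\|\le C\sqrt N/n. \tag{14}$$

Let $Q=A^T\Sigma^{-2}A$. Applying (14) with $U=I$ gives $\|Q\|\le CN/n^2$. By the min–max principle, the eigenvalues $\xi_l'$ of $(BB^T)^{-1}A\Gamma_1A^T$ satisfy $\xi_l'\asymp\xi_l$. Hence

$$N\operatorname{tr}Q\asymp\operatorname{tr}(\Sigma^{-1}BB^T\Sigma^{-1}A\Gamma_1A^T)=\sum_l\frac{\xi_l'}{(\xi_l'+\eta)^2}\asymp\frac{N^2}n .$$

Now multiply the columns of $A$ by independent random signs $s_i$. This preserves the law of $\Phi$, the matrix $\Sigma$ and the event $\mathcal E$. It changes $\|\Sigma^{-1}T\|_F^2=\operatorname{tr}(QUU^T)$ into $s^T(Q\circ UU^T)s$, where $\circ$ is the entrywise product.

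By (A3), the positive semidefinite matrix $Q\circ UU^T$ has trace of order $N/n$ and norm at most $CN/n^2$. The Hanson–Wright inequality gives $\|\Sigma^{-1}T\|_F^2\asymp N/n$, except with probability $2e^{-cn}$. This proves (10).

*Step 2: Leaving out one column.* Let $\phi_i$ be column $i$ of $\Phi$, and put

$$\Sigma_i=\Sigma-\gamma_i\phi_i\phi_i^T,\qquad T_i=T-\phi_iu_i,\qquad q_i=\phi_i^T\Sigma_i^{-1}\phi_i .$$

Both $\Sigma_i$ and $T_i$ are independent of $\phi_i$. The matrix inversion lemma gives

$$w_i=\hat h_i(u_i+g_i),\qquad \hat h_i=\frac{\gamma_iq_i}{1+\gamma_iq_i},\qquad g_i=\frac{\phi_i^T\Sigma_i^{-1}T_i}{q_i}.$$

On $\mathcal E$ we have $\|\Sigma_i^{-1}\|\le C/(\eta N)\le C/(n\theta)$. The bound (14) holds for $\Sigma_i^{-1}T_i$ by the same argument as before. The differences $\Sigma_i^{-1}-\Sigma^{-1}$ and

$$\Sigma^{-1}T-\Sigma_i^{-1}T_i=\Sigma^{-1}\phi_i\,(u_i-\gamma_i\phi_i^T\Sigma_i^{-1}T_i)$$

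have rank at most one. It follows that

$$\operatorname{tr}\Sigma_i^{-1}=\frac{1+O(1/n)}\theta,\qquad \|\Sigma_i^{-1}T_i\|_F=\frac\tau\theta\bigl(1+O(n^{-1/2})\bigr),\qquad \|\Sigma_i^{-1}T_i\|\le\frac{C\tau}{\theta\sqrt n}.$$

Apply concentration in $\phi_i$, noting that $\log N/\sqrt n\le\zeta$. Outside an event of probability $e^{-c\log^2N}$, for all $i$,

$$\theta q_i=1+O(\zeta),\qquad \|g_i\|=\tau(1+O(\zeta)),\qquad |\langle g_i,u_i\rangle|\le C\zeta\tau\|u_i\|.$$

Thus $\hat h_i/h_i$ and $(1-\hat h_i)/(1-h_i)$ both equal $1+O(\zeta)$, and (13) follows for $\gamma'=\gamma$.

Since $\hat h_i=\gamma_i\phi_i^T\Sigma^{-1}\phi_i$, we have $\sum_i\hat h_i=N$, which gives (11). Next, $\Gamma^{-1}W=\Phi^T\Sigma^{-1}T$ and $\Phi(W-W_0)=0$, so

$$\sum_i\langle w_i,w_i-u_i\rangle/\gamma_i=0 .$$

Multiplying by $\theta$ and using $\theta/\gamma_i=(1-h_i)/h_i$ and $\tau\le C$ gives (12).

*Step 3: Perturbing the profile.* Let $K=\Gamma\Phi^T\Sigma^{-1}\Phi$ and $W'=W(\gamma')$. Then $KW'=W$, and $K$ fixes $\Gamma\Gamma'^{-1}W'$. Consequently

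$$W-W'=(I-K)(\Gamma\Gamma'^{-1}-I)W'.$$

By (6), with $2b$ and $2\eta$ in place of $b$ and $\eta$, we have $\|W_S'\|\le C$ and $\|Z'\|\le C\theta$. Hence

$$\|w_i-w_i'\|\le C\delta\left(\|w_i'\|+\|K_{i,S}\|+\theta\|K_{i,S^c}\|\right). \tag{15}$$

The vector $K_{i,S}$ is row $i$ of $W(\gamma)$ for the sources $U=I$. Steps 1 and 2, applied to those sources, give $\|K_{i,S}\|\le C\|w_i\|$.

For the last term, $\eta\|K_{i,S^c}\|^2\le\sum_j\gamma_jK_{ij}^2=\gamma_i\hat h_i$. If $i\in S$, that term is at most $C\theta/\sqrt\eta\le C$, while $\|w_i\|\ge c$. If $i\notin S$, it is at most $C\theta\sqrt{h_0}\asymp h_0\tau\asymp\|w_i\|$. For small $\delta$, (15) therefore gives $\|w_i-w_i'\|\le C\delta\|w_i\|$, which proves (13). ■

### D. Repeated Iterations

The actual weights depend on $\Phi$, so Lemma 2 does not apply to them directly. We compare them with a sequence that can take only a small number of values.

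Set $\bar\gamma^{(0)}=\mathbf 1$, and let $\eta_t$ denote the common inactive entry of $\bar\gamma^{(t)}$. The recursion *runs* at time $t$ if it has not stopped earlier, $\bar\gamma^{(t)}$ is a profile, and $\eta_t\ge N^{-5}$. In that case, round its $\theta$ and $\tau$ to the nearest points $\tilde\theta,\tilde\tau$ of the grid $\{e^{j/N}:j\in\mathbb Z,\ |j|\le N^2\}$, and define

$$\bar\gamma_i^{(t+1)}=\left[\left(\frac{\bar\gamma_i^{(t)}}{\bar\gamma_i^{(t)}+\tilde\theta}\right)^2(\pi_i+\tilde\tau^2)\right]^{1-p/2}.$$

Otherwise the recursion stops. By construction, the inactive entries stay equal and no active entry falls below them.

The vector $\bar\gamma^{(t)}$ belongs to a deterministic set of size at most $(3N^2)^{2t}$. By a union bound, w.h.p. the conclusions of Lemma 2 hold at every profile that can occur for $t\le(\log\log N)^2$. We work on this event and within this time range from now on.

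By (10), rounding causes a relative error $O(1/N)$. Using a superscript $+$ for the next step,

$$\bar\gamma_i^+=(1+O(1/N))\,[h_i^2(\pi_i+\tau^2)]^{1-p/2},\qquad \eta^+=(1+O(1/N))\,(h_0\tau)^{2-p}. \tag{16}$$

By (13), the errors $\delta_t=\|\log\gamma^{(t)}-\log\bar\gamma^{(t)}\|_\infty$ satisfy $\delta_0=0$ and $\delta_{t+1}\le C(\delta_t+\zeta)$. Since $C^{(\log\log N)^2}\zeta\to0$,

$$\gamma_i^{(t)}=(1+o(1))\,\bar\gamma_i^{(t)} \tag{17}$$

uniformly in $i$ and $t$, up to and including the stopping time.

## V. Analysis

### A. No Active Source Is Lost

*Lemma 3:* Let $p\in[0,1]$. One can choose $b$, depending only on $p,\mu,\rho,\Lambda$, so that the active entries of every generated $\bar\gamma^{(t)}$ lie in $[2/b,b/2]$.

*Proof:* In this proof the constants $c,C,c_1,\dots,c_4$ do not depend on $b$ or $\epsilon$, although the $o(1)$ terms may. All estimates refer to times at which the recursion runs.

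By (11), $\sum_ih_i=(1+o(1))N$. Since $h_i\ge h_0$,

$$h_0\le(1+o(1))/\mu\le\tfrac12. \tag{18}$$

We first show that $\tau\le C$. If $h_0\le1/\log N$, then (10) gives $\eta=o(1)$ and $\tau^2=O(\sqrt\eta)=o(1)$. Otherwise, (11) and (12) give $\tau^2mh_0/2\le(1+o(1))\Lambda^2mh_0$. By (16), all generated weights are therefore at most $C$.

Next, $h_0\ge c\sqrt\eta$. If $\theta\le\sqrt\eta$, this follows from the definition of $h_0$. If $\theta>\sqrt\eta$, then $1-h_i\ge c\sqrt\eta$ for all $i\in S$, and it follows from (11).

Let $h_*=\min_{i\in S}h_i$ and $r=\min_{i\in S}\bar\gamma_i/\eta\ge1$. The identity $h_*/(1-h_*)=rh_0/(1-h_0)$ gives

$$h_*\ge\tfrac12\min\{1,rh_0\},\qquad h_*/h_0\ge\max\{1,r(1-h_*)\}.$$

By (16) and the preceding bounds,

$$r^+h_0^+\ge c\,\frac{\min_{i\in S}\bar\gamma_i^+}{\sqrt{\eta^+}}\ge c\left(\frac{h_*^2}{h_0}\right)^{1-p/2}.$$

Also $\pi_i/\tau^2\ge c$ for $i\in S$. Hence there are $c_1\in(0,1)$ and $c_2\in(0,1/3)$ such that

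$$h_*^+\ge c_1\min\{1,h_*^2/h_0\},\qquad r^+\ge(1+3c_2)\,h_*/h_0 .$$

Consider a maximal stretch of consecutive times with $h_*\le c_2$. It starts either at $t=0$, where $h_*=1/\mu+o(1)$, or with $h_*\ge c_1c_2$. In both cases it starts with $h_*\ge c_3$. During the stretch,

$$r^+\ge(1+c_2)r,\qquad h_*^+\ge c_1\min\{1,rh_*/2\}.$$

Throughout the stretch, therefore,

$$h_*\ge\min\{c_1,c_3\}\prod_{j\ge0}\min\{1,c_1(1+c_2)^j/2\}\triangleq c_4 .$$

Only finitely many factors differ from one, so $c_4>0$. By (16), every generated active weight is at least $c$. It suffices to choose $b\ge4\Lambda^2$ with $[c,C]\subset[2/b,b/2]$. ■

The recursion can thus stop only because $\eta_t<N^{-5}$ or $n<N^\epsilon$. By (17), $\gamma^{(t)}$ is admissible at level $2\eta_t$ up to and including that time.

### B. The Iteration Does Not Stall

The next lemma holds for all source powers permitted by (A3). It rests on an inequality that applies to each source separately.

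*Lemma 4:* Suppose that $p\le2/3$, or that $p<1$, $\rho<1$ and (3) holds. For each fixed $\eta_*>0$ there is a constant $t_0$ such that $\eta_t<\eta_*$ for some $t\le t_0$.

*Proof:* Suppose $\eta_t\ge\eta_*$ for all $t\le t_0$. Constants may now depend on $\eta_*$, but not on $t_0$. All weights lie in a fixed compact subset of $(0,\infty)$, so $|J|\le CN$ and $h_0,\tau\ge c$. By (4) and (17), at some time before $t_0$,

$$\|\bar\gamma^+-\bar\gamma\|^2\le CN/t_0+o(N).$$

At that time define, for $i\in S$,

$$\nu_i\triangleq\frac{\eta}{\bar\gamma_i}=\frac{h_0(1-h_i)}{h_i(1-h_0)}\in[c,1].$$

Then $\sum_{i\in S}|\nu_i^+-\nu_i|\le CN/\sqrt{t_0}+o(N)$. Since $(2-a)(1-p/2)=1$, (16) gives

$$(1-h_0)^2\nu_i^2(\nu_i^+)^{a-2}=(1+o(1))(1-h_i)^2(1+\pi_i/\tau^2).$$

Sum over $S$, use (12) on the right, and replace $\nu_i^+$ by $\nu_i$ on the left. The source powers disappear, leaving

$$(1-h_0)^2\sum_{i\in S}\nu_i^a=\sum_{i\in S}R_i+O(N/\sqrt{t_0})+o(N), \tag{19}$$

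where $R_i\triangleq1-h_i+(m/D)h_0(1-h_0)$. We claim that

$$R_i\ge(1-h_0)\nu_i^a\qquad\text{for all }i\in S. \tag{20}$$

Given (20), equation (19) implies

$$cN\le h_0(1-h_0)\sum_{i\in S}\nu_i^a\le CN/\sqrt{t_0}+o(N),$$

which is false for large $t_0$. It remains to prove (20).

Suppose first that $p\le2/3$. Then $a\ge1/2$ and $m\ge D$, so it is enough to show that

$$1-h_i+h_0(1-h_0)\ge\sqrt{h_0(1-h_0)(1-h_i)/h_i}.$$

If $h_i\ge1/4$, this follows from the arithmetic–geometric mean inequality. If $h_i<1/4$, then $h_0(1-h_0)\le h_i(1-h_i)$, and the right side is at most $1-h_i$.

Suppose instead that (3) holds. Choose $0<s<(1-\rho)/\rho$ with $\mu>2s^{-1-1/a}$. By (11) and (18), $(m/D)h_0\ge s$ and $h_0\le s^{1+1/a}/2$. If $h_i\le s/2$, then $R_i\ge1$. If $h_i>s/2$, then $\nu_i\le h_0/h_i\le s^{1/a}$, so $R_i\ge s(1-h_0)\ge(1-h_0)\nu_i^a$. ■

### C. Superlinear Decay of the Inactive Weights

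*Proof of Theorem 3:* Since $\rho<1$, (8) gives $\chi\le C$. Choose $\eta_*$ small enough that Lemma 1 applies at level $2\eta_*$. By Lemma 4, this level is reached in a bounded number of steps. ■

We turn to Theorem 1. By (10), $h_0\tau\asymp\eta\sqrt{N/n}\le\eta^{3/4}$. Hence (16) gives

$$\eta^+\le C\eta^{3(2-p)/4}. \tag{21}$$

For $p<2/3$ the exponent exceeds one. There are thus constants $\eta_*,c>0$ such that $\eta^+\le\eta^{1+c}$ whenever $\eta<\eta_*$. By Lemma 4, the recursion stops after $O(\log\log N)$ steps, within the time range of Section IV-D.

Suppose it stops with $\eta_t<N^{-5}$. Then Lemma 1 applies at level $2N^{-5}$, because $\chi\le CN\log N$ and $5(1-p)>2-p$. This proves the conclusion of Theorem 1 in that event. In case 2 of the theorem we choose $\epsilon\le\epsilon_0$. Then $n\ge k\ge N^\epsilon$ always, so this is the only way to stop.

It remains to treat case 1 when the recursion stops with

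$$k<N^\epsilon,\qquad\eta_t<N^{-2+2\epsilon}. \tag{22}$$

### D. The Final Iterations Near $D=N$

Under (22), a few small singular values of $A$ can dominate, and the inactive row norms need not concentrate. We show that upper bounds on all of them, together with lower bounds on most of them, are enough.

Let $x_j$ and $y_j$ be the columns of $X$ and $Y$. When $k<N^\epsilon$, the following properties hold w.h.p.

- **(P1)** $\|X\|\le N^{1+\epsilon}$, every row and column of $X$ has norm at most $N^{1/2+\epsilon}$, and every $\|y_j\|\le N^\epsilon$.
- **(P2)** For every unit vector $e\in\mathbb R^k$, at least $m/4$ indices satisfy $|e^Ty_j|\ge1$.
- **(P3)** Uniformly over $F\in\mathbb R^{D\times k}$, all but $o(N)$ indices satisfy $\|x_j-Fy_j\|\ge N^{1/2-2\epsilon}$.

For (P1), (7) gives $\|A^\dagger\|_F^2=\operatorname{tr}(A^TA)^{-1}\le CN\log^3N$. The bounds on $x_j$ and $y_j$ follow by Gaussian concentration conditional on $A$. The eigenvector matrix of $A^TA$ is Haar distributed, so w.h.p. its entries are at most $\log N/\sqrt D$ in magnitude. The diagonal entries of $(A^TA)^{-1}$ are then at most $C\log^5N$. Together with $\|B\|\le C\sqrt N$, this bounds the rows of $X$. The bound on $\|X\|$ is (8).

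For (P2) and (P3), let $\sigma=\sigma_{\min}(A)$, with right singular vector $v$. Conditional on $A$, the vectors $(\sigma v^Tx_j,y_j)\in\mathbb R^{k+1}$ are independent standard Gaussians. Slabs in $\mathbb R^{k+1}$ have VC dimension $O(k)=o(m)$, so their empirical measures converge uniformly to their Gaussian measures. Slabs of half-width one give (P2).

Slabs of half-width $1/\log N$ show that, for every $F$,

$$|\sigma v^Tx_j-\sigma v^TFy_j|\ge1/\log N$$

for all but $o(N)$ indices. Since $\sigma\le CN^{\epsilon-1/2}$ by (7), (P3) follows.

Say that $\gamma$ has *type* $(\omega,\lambda)$ if it is admissible at level $N^{-\omega}$ and all but $o(N)$ of its inactive entries are at least $N^{-\omega-\lambda}$.

*Lemma 5:* Assume (P1)–(P3) and $UU^T\succeq\Lambda^{-2}I$. If $\gamma^{(t)}$ has type $(\omega,\lambda)$ with $\omega\ge2-3\epsilon$ and $\lambda\ge0$, then $\gamma^{(t+1)}$ has type

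$$\omega^+=(2-p)\left(\omega-\tfrac12-3\epsilon-\lambda\right),\qquad\lambda^+=4\lambda+22\epsilon. \tag{23}$$

*Proof:* Put $\eta=N^{-\omega}$. By (P2), $Y\Gamma_0Y^T\succeq c\eta N^{1-\lambda}I$. Row $j$ of $\Omega X^T$ equals $\gamma_j(x_j-Fy_j)^T$, where $F=X\Gamma_0Y^T(Y\Gamma_0Y^T)^{-1}$. This matrix satisfies

$$\|F\|\le\|X\|\sqrt\eta\,\|(Y\Gamma_0Y^T)^{-1/2}\|\le CN^{1/2+\epsilon+\lambda/2}.$$

By (5) and (P1), every inactive row has norm at most $\eta N^{1/2+3\epsilon+\lambda}$.

Next, $\|E\|\le\eta\|X\|^2\le N^{5\epsilon}$. Right multiplication by $(\Gamma_1+E)^{-1}U$ therefore retains at least a fraction $cN^{-5\epsilon}$ of the norm of any row vector. By (P3), all but $o(N)$ inactive rows have norm at least $\eta N^{1/2-8\epsilon-\lambda}$. Raising the two bounds to the power $2-p$ gives (23).

Finally, for $i\in S$, (5) and (P1) give

$$\|u_i-w_i\|\le\Lambda\sqrt{bE_{ii}}\le C\sqrt\eta\,N^{1/2+\epsilon}=o(1).$$

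The active weights thus remain in $[1/b,b]$. ■

*Completion of the proof of Theorem 1:* By (17) and (22), the weights at the stopping time have type $(\omega,\epsilon)$ for some $\omega\ge2-3\epsilon$.

With $\epsilon=\lambda=0$, the map (23) is $\omega\mapsto(2-p)(\omega-1/2)$. Its repelling fixed point is $(2-p)/(2-2p)$, which lies below $2$ exactly when $p<2/3$. The orbit of $2$ therefore increases strictly, and exceeds $6$ after some number $j_0$ of steps that depends only on $p$.

By continuity, we can choose $\epsilon$ so small that the orbit of $(2-3\epsilon,\epsilon)$ under (23) has $\omega\ge2$ at steps $1,\dots,j_0$ and $\omega\ge5$ at step $j_0$. A larger starting value of $\omega$ only increases these values. After $j_0$ applications of Lemma 5, the weights are admissible at level $N^{-5}$. Lemma 1 then applies as in Section V-C. ■

### E. Failure Above the Critical Exponent

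We show that after finitely many steps the cost falls below that of $W_0$. The descent property then prevents any return.

*Proof of Theorem 2:* With equal powers, all active entries of $\bar\gamma^{(t)}$ coincide. Write $h_1$ and $\nu$ for the common active values of $h_i$ and $\eta/\bar\gamma_i$, and put $\kappa=\mu-\rho$. By Lemma 3, (10) and (16), the recursion runs for any fixed number of steps, with weights bounded away from zero. As $N\to\infty$, (11) and (12) become

$$\rho h_1+\kappa h_0=1,\qquad \nu=\frac{h_0(1-h_1)}{h_1(1-h_0)},\qquad \tau^2=\frac{\rho(1-h_1)^2}{\rho h_1(1-h_1)+\kappa h_0(1-h_0)}.$$

These equations determine $h_0,h_1,\tau$ as continuous functions of $(\nu,\rho)$. By (13) and induction, at each fixed time the active and inactive squared row norms converge uniformly to

$$\alpha=h_1^2(1+\tau^2),\qquad\beta=h_0^2\tau^2,$$

evaluated along the orbit $\nu_0=1$, $\nu^+=f(\nu)\triangleq(\beta/\alpha)^{1-p/2}$. In particular, $N^{-1}\sum_i\|w_i\|^p$ converges to $G\triangleq\rho\alpha^{p/2}+\kappa\beta^{p/2}$.

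First take $\rho=1$, so that $\kappa>1$. Parameterize by $z=1-h_1=\kappa h_0\in(0,z_1]$, where $z_1=\kappa/(1+\kappa)$ corresponds to $\nu=1$. Then

$$\nu=\frac{h_0z}{(1-z)(1-h_0)},\qquad \alpha=\frac{(1-z)^2(2-h_0)}{2-z-h_0},\qquad \beta=\frac{h_0^2z}{2-z-h_0}.$$

The ratio $\nu$ increases with $z$, and differentiation in $z$ gives

$$-\alpha'=\frac{\kappa\beta'}{\nu}=\frac{2(1-z)(1-h_0)(3-z-h_0)}{(2-z-h_0)^2}>0. \tag{24}$$

Hence $f$ is increasing. Moreover, $\nu-f(\nu)$ has the sign of $\Psi-1$, where

$$\Psi\triangleq\nu^{2-a}\frac\alpha\beta=\left[\kappa^az^{1-2a}(1-z)^a\right]\left[(2-h_0)(1-h_0)^{a-2}\right].$$

Here $0\le a<1/2$. The second bracket is increasing and at least $2$. The first bracket starts from zero, is unimodal, and equals $z_1^{1-a}>1/2$ at $z_1$. Thus $\Psi$ increases strictly from zero for as long as the first bracket increases. It exceeds one on any remaining part of the interval, and at $z_1$.

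Consequently $\Psi$ crosses one at a unique point $z_*\in(0,z_1)$. Since $f$ is increasing, the orbit from $z_1$ decreases to $z_*$.

By (24),

$$G'=\frac p2\,\kappa\,\beta'\beta^{p/2-1}\left(1-\frac{f(\nu)}\nu\right),$$

which is negative on $(0,z_*)$. As $G\to1$ when $z\to0$, we have $G(z_*)<1$. Hence $G<1$ at some finite time $t_1$.

The value of $G$ at time $t_1$ is continuous in $\rho$. There is therefore a $\rho_0<1$, depending only on $p$ and $\mu$, such that $G<\rho$ at time $t_1$ for all $\rho\in(\rho_0,1]$. By descent, w.h.p.

$$\sum_i\|w_i^{(t)}\|^p\le D-cN\qquad\text{for all }t\ge t_1 .$$

Since $W_0$ has cost $D$, it is not a minimizer. Finally, $1\le\|w_i\|^p+\|w_i-u_i\|^p$ for $i\in S$, so $\sum_{i\in S}\|w_i^{(t)}-u_i\|^p\ge cN$. Hölder's inequality gives $\|W^{(t)}-W_0\|_F^2\ge cN$, with a smaller $c$, for all $t\ge t_1$. ■

## VI. Conclusion

On large random dictionaries with $M/N\to\mu>2$, the ability to recover $N-1$ well-conditioned sources divides the M-FOCUSS family at $p=2/3$. Below this value, the unmodified iteration succeeds from the minimum norm solution. Above it, the iteration fails even for orthonormal sources. The common choice $p=0.8$ lies on the failing side. M-Jeffreys, the weakest of the three reweighted methods in the small experiment of [19], lies on the successful side.

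The results are asymptotic and noiseless. They do not remove the distinction drawn in [19], since the M-SBL theorem covers every dictionary of sufficient spark and every stable fixed point. They also give no estimate of the problem size at which the limiting behavior appears. The borderline case $p=2/3$ with $D/N\to1$ remains open, as does the exact boundary between Theorems 2 and 3.

## Appendix: Spherical Dictionaries

Up to a common scale factor, a spherical dictionary is $\Phi\Delta$, where $\Phi$ is Gaussian and $\Delta$ is diagonal with $\Delta_{ii}=\sqrt N/\|\phi_i\|$. W.h.p. $\|\Delta-I\|\le N^{-1/3}\le\zeta$.

Let $K(\cdot)$ be the matrix in Step 3 of Lemma 2, regarded as a function of the weights. The weighted solution for the spherical dictionary is

$$\Delta^{-1}K(\Delta^2\gamma')\Delta W_0 .$$

Its $i$th row differs from $\Delta_{ii}^{-1}w_i(\Delta^2\gamma')$ by at most $C\zeta\|K_{i,S}(\Delta^2\gamma')\|$. By (10) and (13), applied to both $U$ and $I$, this is a relative error $O(\zeta)$. Thus (13) holds for the spherical iteration with the same $\theta$ and $\tau$, and so does (17).

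The estimates of Section IV-A are deterministic. The matrices $X$ and $Y$ become $\Delta_1^{-1}X\Delta_0$ and $Y\Delta_0$, where $\Delta_1$ and $\Delta_0$ are the active and inactive blocks of $\Delta$. The vector $x_j-Fy_j$ becomes $\Delta_{jj}\Delta_1^{-1}(x_j-\Delta_1Fy_j)$. Hence (8) and (P1)–(P3) persist up to factors $1+o(1)$, and the proofs of Section V apply unchanged.
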